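# HOW ACCURATELY CAN THE NOISE LEVEL OF A LOW-TUBAL-RANK TENSOR BE ESTIMATED?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The generalized tensor Dantzig selector is formulated for noise of known variance. We ask how accurately this variance can be learned from the same incomplete data. For a bounded $d_1\times d_2\times d_3$ tensor of fixed tubal rank $r$, observed at $N$ random entries without repetition, we construct an estimator with error of order

$$\varepsilon_r=\frac{\sqrt{d_1d_2}\;d_3^{\,1-1/(2r+2)}}{N}.$$

We prove that this rate is minimax optimal whenever there is at least one sample per tube on average and $\varepsilon_r\le 1/\log(d_1d_2d_3)$. It improves on residual-based estimation by a power of the tube length $d_3$. No such power can be gained if only the average rank is bounded. Under sampling with replacement the rate is $\varepsilon_0$ for every fixed rank, so the two usual sampling models differ polynomially. As an application, the error of a cross-fitted Dantzig selector can be certified without knowing the variance.

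**Index Terms:** Dantzig selector, tensor completion, tubal rank, variance estimation, minimax rate

## 1. INTRODUCTION

The low-tubal-rank model [2, 3] describes a three-way array that becomes a stack of low-rank matrices after a Fourier transform along its tubes. Wang, Song, Wu, Lai and Jin [1] recover such a tensor with a generalized Dantzig selector. Their per-entry squared error bound has order $rd_1d_3/N$, up to a logarithm, where $d_1\ge d_2$. They assume a known noise variance $\sigma^2$ and sample with replacement. They also note that their bound agrees with the one for Bernoulli sampling in [4].

If $\sigma^2$ is unknown, one can estimate it by a held-out mean squared residual. The bias is then the recovery error itself, so the accuracy is of order $rd_1d_3/N$ at best in the worst case. We know of no better guarantee over this class when entries are not repeated. For matrices, square-root estimators avoid the need for $\sigma$ in tuning [5, 6], and the median singular value estimates $\sigma$ from complete data [7, 8]. Inference on linear forms of a low-tubal-rank tensor is studied in [9]. The closest work is by Carpentier, Klopp, Löffler and Nickl [10]. They show that, with unknown variance, rank-adaptive confidence sets for matrices exist under sampling with replacement but not under Bernoulli sampling.

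In this paper, we first construct an estimator of $\sigma^2$ from the vanishing minors of the Fourier slices. We then prove matching upper and lower bounds for both sampling models, and apply them to the Dantzig selector.

The problem is of Neyman–Scott type [11], with one nuisance matrix per frequency. Two of our ideas come from Gaussian mixtures: identifying a variance by a vanishing determinant is due to Lindsay [12], and Wu and Yang [13] obtained exponents that depend on the number of components through moment comparison. Two further difficulties arise here. The slices can have very different strengths, and subsampling makes them dependent.

## 2. NOTATIONS AND PRELIMINARIES

We assume $d_1\ge d_2>r\ge1$, $d_3\ge3$ and $N\le D$. Constants $C,c>0$ depend only on $r$ and, in the upper bounds, on a failure probability $\beta\in(0,1)$. We write $\asymp$ for equality up to such constants, and $\vee,\wedge$ for maximum and minimum.

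**Table 1:** Notation.

| Symbol | Meaning | Symbol | Meaning |
|---|---|---|---|
| $D$ | $d_1d_2d_3$ | $e=(i,j,l)$ | an entry of tube $(i,j)$ |
| $m$ | $\sqrt{d_1d_2}$ | $\partial_e$, $\Delta$ | partial derivative, $\sum_e\partial_e^2$ |
| $p$ | $N/D$ | $\nabla^aF$ | array of all derivatives of order $a$ |
| $K$ | $\lfloor (d_3-1)/2\rfloor$ | $\lVert\cdot\rVert$ | Euclidean norm of an array |
| $\omega$ | $\exp(2\pi\mathrm i/d_3)$ | $\lVert X\rVert_q$ | $(\mathbb E\lvert X\rvert^q)^{1/q}$ |

Thus $\varepsilon_r=d_3^{-1/(2r+2)}/(pm)$ and $\varepsilon_0=\sqrt D/N$.

**Definition 1 (tubal and average rank [2, 14]).** The Fourier slices of a real tensor $\mathcal T$ are $T_k=d_3^{-1/2}\sum_l\omega^{-kl}\mathcal T(:,:,l)$, for $0\le k<d_3$. The tubal rank is the maximum of their ranks, and the average rank is the mean of their ranks.

Let $\mathcal P$ be the space of real polynomials in the entries of $\mathcal T$ with total degree at most $2r+2$ and degree at most two in each entry. For $F\in\mathcal P$, put

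$$F^\delta:=\exp(\delta\Delta/2)F=\prod_e\big(1+\tfrac\delta2\partial_e^2\big)F.$$

**Definition 2 (minor polynomials).** For $1\le\nu\le r+1$ and $1\le k\le K$, let

$$F_{\nu,k}(\mathcal T):=\sum_{|I|=|J|=\nu}\big|\det T_k[I,J]\big|^2,\qquad F_{0,k}:=1 .$$

These belong to $\mathcal P$. By the Cauchy–Binet formula, $F_{\nu,k}$ is the $\nu$th elementary symmetric function of the squared singular values of $T_k$.

**Definition 3 (corrected plug-in).** Suppose that a value $y_e$ is available when $\chi_e=1$, where the $\chi_e$ are independent Bernoulli($q$) variables. For $F\in\mathcal P$, obtain $\widehat F(s)$ by expanding $F$ into monomials and replacing each first power $\mathcal T_e$ by $\chi_ey_e/q$ and each square $\mathcal T_e^2$ by $\chi_e(y_e^2-s)/q$. This is a polynomial in $s$ of degree at most $r+1$.

## 3. NOISE LEVEL ESTIMATION

The unknown tensor $\mathcal L^*$ has tubal rank at most $r$ and entries in $[-\alpha,\alpha]$. Each observation is an entry of $\mathcal L^*$ plus noise $\xi$. The noises are independent of each other and of the design. They have mean zero and a common unknown variance $\sigma^2\le\alpha^2$, and satisfy $\|\xi\|_q\le\alpha\sqrt q$ for all $q\ge1$. This includes Gaussian noise. We consider two designs.

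**Eg.1** *Sampling without repetition [4].* Each entry is observed once with probability $p$, independently of the others. The observed set is $\Omega$.

**Eg.2** *Sampling with replacement [1].* There are $N\ge2$ independent, uniformly distributed positions.

By scaling, the algorithm and proofs take $\alpha=1$.

### 3.1. A Minor-based Algorithm

The statistic $\widehat F_{r+1,k}(s)$ has mean zero at $s=\sigma^2$ and positive mean for $s<\sigma^2$. We add these statistics over $k$ and locate the point where the sum $T$ collapses, using

$$S(T):=1\wedge\inf\big\{s+b:\ s,b\in[0,1],\ \ 2^{r+3}T(s)\le T(s-b)\big\}.$$

Strong slices must be down-weighted, or a few of them would dominate the variance. The weights come from a small pilot sample, which limits the bias they introduce. Set

$$\rho=K^{-1/(2r+2)},\qquad t_0=m/p,\qquad t_-=\rho t_0,\qquad t_+=t_0/\rho,\qquad M=4r+1 .$$

**Algorithm 1: Variance estimation in Eg.1**

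1. Compute $S(\widehat F_{r+1,1})$ from the whole sample. Round it down to a multiple $s_0$ of $t_+/m^2$.
2. Extract $M$ independent Bernoulli pilot masks of rate $q'=p\rho/(2M)$. Also extract a main mask of rate $p/2$, disjoint from their union.
3. With $\widehat F^{(g)}$ computed from pilot $g$, set
$$\widehat W_k=1+\sum_{g=1}^M\sum_{\nu=1}^r t_+^{-\nu}\big|\widehat F^{(g)}_{\nu,k}(s_0)\big| .$$
4. From the main mask form $T(s)=\sum_{k=1}^K\widehat F_{r+1,k}(s)/\widehat W_k$. Output $\hat\sigma^2=S(T)$.

Step 2 uses each entry with probability at most $Mq'+p/2\le p$. It can therefore be carried out by labelling the observed entries independently at random. Direct expansion of the polynomials takes $D^{O(r)}$ operations.

### 3.2. Statistical Performance

#### 3.2.1. Upper Bounds

Let $x_{1,k}\ge\dots\ge x_{r,k}\ge0$ be the leading squared singular values of the $k$th slice of $\mathcal L^*$. Write $f_{\nu,k}=F_{\nu,k}(\mathcal L^*)$, so that $f_{r+1,k}=0$. Define

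$$G_{\nu,k}(t)=\sum_{b=0}^\nu t^bf_{\nu-b,k},\qquad G_k(t):=G_{r+1,k}(t)=t\prod_{a=1}^r(t+x_{a,k}),$$

$$W_k=\frac{G_k(t_+)}{t_+^{r+1}},\qquad [F]_v^2=\sum_{a\ge1}v^a\|\nabla^aF(\mathcal L^*)\|^2 .$$

Multiplying $t$ or $v$ by a constant changes $G_{\nu,k}(t)$ and $[F]_v$ only by constant factors. We need four lemmas.

**Lemma 1.**

(a) *We have $F_{\nu,k}^\delta=\sum_{b=0}^\nu\kappa_{\nu,b}(\delta m^2)^bF_{\nu-b,k}$, with $\kappa_{\nu,0}=1$ and $c\le\kappa_{\nu,b}\le1$. Hence $\mu_k(\delta):=F_{r+1,k}^\delta(\mathcal L^*)$ has nonnegative coefficients, vanishes at zero, and satisfies $\mu_k(\delta)\asymp G_k(\delta m^2)$ for $\delta\ge0$.*

(b) *If $t\ge vm\vee|\delta|m^2$, then $[F_{\nu,k}^\delta]_v^2\le Cvm\,G_{\nu-1,k}(t)G_{\nu,k}(t)$. In particular,*
$$[F_{r+1,k}^\delta]_v^2\le C\,\frac{vm}{t}\,G_k(t)^2. \tag{1}$$

(c) *If $H_k\in\mathcal P$ depends only on slice $k$, then $[\sum_{k=1}^KH_k]_v^2=\sum_{k=1}^K[H_k]_v^2$.*

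*Proof.* Let $\partial_{ij},\bar\partial_{ij}$ be the complex derivatives in the entries of $T_k$. On functions of that slice,
$$\partial_{(i,j,l)}=d_3^{-1/2}\big(\omega^{-kl}\partial_{ij}+\omega^{kl}\bar\partial_{ij}\big). \tag{2}$$
The characters with frequencies $\pm1,\dots,\pm K$ are orthogonal. This proves (c). It also gives $\Delta/2=\sum_{ij}\partial_{ij}\bar\partial_{ij}$ and $\|\nabla^aF\|^2=\sum_b\binom ab\|\partial^b\bar\partial^{a-b}F\|^2$ on such functions.

Drop the index $k$. A derivative of a determinant is a cofactor, so
$$\tfrac12\Delta F_\nu=(d_1-\nu+1)(d_2-\nu+1)F_{\nu-1}.$$
Iterating proves (a), because $d_2>r$.

Let $B_b$ be the matrix whose rows are indexed by $(I,J)$, whose columns are indexed by $b$-tuples of matrix positions, and whose entries are the corresponding derivatives of $\det T_k[I,J]$ at $\mathcal L^*$. Each row has at most $C$ nonzero entries. Each of the $m^{2b}$ columns has squared norm at most $f_{\nu-b}$. Thus $\|B_b\|_{\rm op}^2\le Cf_{\nu-b}$ and $\|B_b\|^2\le m^{2b}f_{\nu-b}$. Consequently,
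$$\|\partial^b\bar\partial^{b'}F_\nu\|^2=\|B_b^\top\bar B_{b'}\|^2\le Cm^{2(b\wedge b')}f_{\nu-b}f_{\nu-b'}\le Cm^{b+b'}f_{\nu-b}f_{\nu-b'}.$$
Summing with weights $v^{b+b'}$ over $b+b'\ge1$ proves (b) for $\delta=0$. The general case follows from (a) and $t^bG_{\nu-b}(t)\le G_\nu(t)$. ∎

For independent triples $(\gamma_e,\eta_e,\theta_e)$, let $\mathcal G$ be the $\sigma$-field generated by the $\gamma_e$, and put $\|X\|_{\mathcal G}^2=\|\mathbb E[X^2\mid\mathcal G]\|_M$. Suitable choices of $\gamma_e$ make this the $L^2$ norm or the $L^{2M}$ norm.

**Lemma 2.** *Suppose $\eta_e,\theta_e$ are centered, $\|\eta_e\|_{\mathcal G}^2\le v$ and $\|\theta_e\|_{\mathcal G}\le v$. Then, for $F\in\mathcal P$,*
$$\Big\|\prod_e(1+\eta_e\partial_e+\theta_e\partial_e^2)F(\mathcal L^*)-F(\mathcal L^*)\Big\|_{\mathcal G}\le C[F]_v .$$
*For $F=F_{\nu,k}^\delta$, the condition on $\theta_e$ may be relaxed to $\|\theta_e\|_{\mathcal G}\le v\sqrt{d_3}$.*

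*Proof.* We use Rio's inequality [15]: if $M\ge2$ and $\mathbb E[V\mid U]=0$, then $\|U+V\|_M^2\le\|U\|_M^2+(M-1)\|V\|_M^2$.

Consider $A+\Xi$, where $\Xi=\eta_eB+\theta_eB'$ and $A,B,B'$ depend only on the other triples. Set $U=\mathbb E[A^2\mid\mathcal G]$ and $V=2\mathbb E[A\Xi\mid\mathcal G]$. Then $\mathbb E[V\mid U]=0$ and $\|V\|_M\le2\|A\|_{\mathcal G}\|\Xi\|_{\mathcal G}$. Rio's inequality and the triangle inequality give
$$\|A+\Xi\|_{\mathcal G}^2\le\|A\|_{\mathcal G}^2+(2M+1)\|\Xi\|_{\mathcal G}^2 .$$
The norm is multiplicative on factors that depend on disjoint sets of triples. Induction over the entries therefore bounds the squared norm in the lemma by
$$C\sum_{E,E'}v^{|E|+2|E'|}\,\Big|\prod_{e\in E}\partial_e\prod_{e\in E'}\partial_e^2\,F(\mathcal L^*)\Big|^2\le C[F]_v^2 .$$
Here $E,E'$ are disjoint and not both empty.

If $H$ is any derivative of $F_{\nu,k}^\delta$, then $\partial_{ij}^2H=\bar\partial_{ij}^2H=0$. By (2), $\partial_e^2H=(2/d_3)\partial_{ij}\bar\partial_{ij}H$, so $\sum_e|\partial_e^2H|^2\le(2/d_3)\|\nabla^2H\|^2$. Applying this $|E'|$ times absorbs the extra factor $d_3^{|E'|}$ under the relaxed condition. ∎

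To apply Lemma 2, let $\delta=\sigma^2-s$ and write $L_e$ for the entries of $\mathcal L^*$. Taylor expansion in each entry, with $\partial_e^3F=0$, gives
$$\widehat F(s)=\prod_e(1+\eta_e\partial_e+\theta_e\partial_e^2)F^\delta(\mathcal L^*), \tag{3}$$
where
$$\eta_e=\frac{\chi_e}{q}y_e-L_e,\qquad 2\theta_e=\frac{\chi_e}{q}(\xi_e^2-s-L_e^2)+L_e^2-\delta .$$
These variables are centered. For $|s|\le4$ and $\gamma_e=\xi_e$, they meet the hypotheses of Lemma 2 with $v=C/q$.

**Lemma 3.** *Fix $s_0\in[0,1]$ with $|s_0-\sigma^2|\le Ct_+/m^2$. Then $\mathbb E\widehat W_k\le CW_k$ and $\|1/\widehat W_k\|_4\le C/W_k$.*

*Proof.* Drop $k$, and divide $x_a$ by $t_+$ and each quantity of order $\nu$ by $t_+^\nu$. Then $W=\prod_a(1+x_a)$. By (3) and Lemmas 1 and 2,
$$\|\widehat F_\nu^{(g)}(s_0)-f_\nu\|_{\mathcal G}^2\le C\Big(\sum_{b<\nu}f_b\Big)\Big(\sum_{b\le\nu}f_b\Big). \tag{4}$$
This gives the first claim.

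For $z\ge1$, let $\nu$ be the number of $x_a$ that are at least $z$. Then $W\le(2z)^rf_\nu$. If $\nu=0$, it follows that $W/\widehat W\le(2z)^r$. Otherwise $f_b\le Cf_\nu/z$ for $b<\nu$, so the right side of (4) is at most $Cf_\nu^2/z$.

The pilots are independent given the noise. The conditional Chebyshev inequality thus yields
$$\mathbb P\big(|\widehat F_\nu^{(g)}(s_0)|<f_\nu/2\text{ for all }g\big)\le(C/z)^M .$$
In both cases, $\mathbb P(W/\widehat W>2(2z)^r)\le Cz^{-M}$. Since $M>4r$, the fourth moment of $W/\widehat W$ is bounded. ∎

**Lemma 4.** *Let $T,\mu,\mu_*$ be polynomials of degree at most $r+1$, with $\mu_*$ deterministic. Suppose $\mu$ and $\mu_*$ are nonzero, have nonnegative coefficients and vanish at zero. Assume that*
$$\mathbb E|T(\sigma^2-\delta)-\mu(\delta)|\le C(\epsilon/h)^{1/4}\mu_*(h)\qquad(0\le\delta\le h,\ \ \epsilon\le h\le4), \tag{5}$$
*and that $\mu\ge c\mu_*$ on $[0,\infty)$ with probability at least $1-\beta$. Then $|S(T)-\sigma^2|\le C'\epsilon$ with probability at least $1-2\beta$.*

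*Proof.* Put $h_0=u\epsilon$ for a large constant $u$. We may assume $2^{r+3}h_0\le1$, since otherwise the claim is trivial.

By interpolation at $r+2$ equally spaced points, (5) remains true, with a larger constant, with a supremum over $\delta\in[0,h]$ inside the expectation. Apply this at the scales $h=2^ih_0\le4$. Markov's inequality and $\mu_*(2h)\le2^{r+1}\mu_*(h)$ show that, outside an event of probability $\beta+Cu^{-1/4}\le2\beta$,
$$|T(\sigma^2-\delta)-\mu(\delta)|\le\tfrac12\mu(\delta\vee h_0)\qquad(0\le\delta\le2).$$

Suppose this holds. If $\delta=\sigma^2-s\ge h_0\vee b$, then
$$T(s-b)\le\tfrac32\mu(2\delta)\le3\cdot2^r\mu(\delta)<2^{r+3}T(s).$$
Such a pair $(s,b)$ is excluded from the infimum, so $S(T)\ge\sigma^2-h_0$.

For $s=\sigma^2$ and $b=2^{r+3}h_0$, on the other hand,
$$T(s-b)\ge\tfrac12\mu(b)\ge2^{r+2}\mu(h_0)\ge2^{r+3}T(s).$$
Hence $S(T)\le\sigma^2+2^{r+3}h_0$. ∎

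**Theorem 1.** *In Eg.1, for every $p\in(0,1]$, Algorithm 1 satisfies*
$$\mathbb P\big(|\hat\sigma^2-\sigma^2|>C\alpha^2\varepsilon_r\big)\le\beta .$$
*In Eg.2, an estimator based on repeated entries satisfies the same bound with $\varepsilon_0$ in place of $\varepsilon_r$.*

*Proof.* We first treat Eg.1.

*Step 1: the preliminary estimate.* By (1), (3) and Lemma 2, Lemma 4 applies to $\widehat F_{r+1,1}$ with $\mu=\mu_*=\mu_1$ and $\epsilon=t_0/m^2$. So, with probability at least $1-\beta/2$, the value $s_0$ is one of a bounded number of grid points within $Ct_+/m^2$ of $\sigma^2$. By a union bound, after decreasing $\beta$, it suffices to treat one fixed such $s_0$. Put
$$w_k=1/\widehat W_k,\qquad\mu=\sum_kw_k\mu_k,\qquad\mu_*=\sum_k\mu_k/W_k,\qquad\epsilon=t_-/m^2\asymp\varepsilon_r .$$
To verify (5), fix $\delta,h$ as there and let $t=hm^2\ge t_-$.

*Step 2: conditioning on the pilots.* Let $\mathcal F$ be generated by the pilot masks and their observations. The weights are $\mathcal F$-measurable. For the main mask, write $\mathbb E[\chi_e/q\mid\mathcal F]=1+\zeta_e$. The union of the pilots has rate at most $p\rho/2$. Hence the $\zeta_e$ are independent and centered, with $|\zeta_e|\le1$ and $\mathbb E\zeta_e^2\le\rho$. The variables in (3) have conditional means
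$$\eta_e'=\zeta_eL_e,\qquad\theta_e'=\tfrac12\zeta_e(\delta-L_e^2).$$
Define $\eta_e''=\eta_e-\eta_e'$ and $\theta_e''=\theta_e-\theta_e'-\eta_e'\eta_e''$, and let
$$H_k=\prod_e(1+\eta_e'\partial_e+\theta_e'\partial_e^2)F_{r+1,k}^\delta .$$
The polynomial $H_k$ is $\mathcal F$-measurable and depends only on slice $k$. Since $\partial_e^3$ vanishes on $\mathcal P$,
$$T(\sigma^2-\delta)=\prod_e(1+\eta_e''\partial_e+\theta_e''\partial_e^2)\Big(\sum_kw_kH_k\Big)(\mathcal L^*).$$
Given $\mathcal F$, the pairs $(\eta_e'',\theta_e'')$ are independent and centered, with second moments at most $C/p$. Lemmas 2 and 1(c) give
$$\mathbb E[T\mid\mathcal F]=\sum_kw_kH_k(\mathcal L^*),\qquad\operatorname{Var}(T\mid\mathcal F)\le C\sum_kw_k^2[H_k]_{1/p}^2 . \tag{6}$$

*Step 3: the bias.* Since $\rho\sqrt{d_3}\ge1$, the relaxed form of Lemma 2 applies to $(\eta_e',\theta_e')$ in $L^2$, with $v=C\rho/p$. Together with (1), it gives
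$$\|H_k(\mathcal L^*)-\mu_k(\delta)\|_2\le C\sqrt{t_-/t}\;G_k(t).$$
By Cauchy–Schwarz and Lemma 3,
$$\mathbb E\big|\mathbb E[T\mid\mathcal F]-\mu(\delta)\big|\le C\sqrt{\epsilon/h}\;\mu_*(h). \tag{7}$$

*Step 4: the variance.* The variables $\eta_e',\theta_e'$ are bounded. Apply Lemma 2 in $L^{2M}$, with $v=C$, to each derivative of $F_{r+1,k}^\delta$. Minkowski's inequality then gives
$$\big\|[H_k]_{1/p}^2\big\|_2\le C\sum_{a\ge1,\,b\ge0}p^{-a}\|\nabla^{a+b}F_{r+1,k}^\delta(\mathcal L^*)\|^2\le C[F_{r+1,k}^\delta]_{1/p}^2 .$$
By (6) and Lemma 3,
$$V:=\mathbb E\operatorname{Var}(T\mid\mathcal F)\le C\sum_k[F_{r+1,k}^\delta]_{1/p}^2/W_k^2 .$$
The product formula for $G_k$ and the identity $t_-t_+=t_0^2$ imply
$$G_k(t_0)^2\le G_k(t_-)G_k(t_+),\qquad\frac{G_k(t_-)}{G_k(t_+)}\ge\rho^{2r+2}=\frac1K . \tag{8}$$
The second inequality dictates the choice of $\rho$. Summing it over $k$ gives $t_+^{r+1}\le C\mu_*(\epsilon)$.

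If $t\le t_+$, then (1) and (8) give $[F_{r+1,k}^\delta]_{1/p}^2\le CG_k(t\vee t_0)^2\le CG_k(t)G_k(t_+)$. Therefore
$$V\le Ct_+^{r+1}\mu_*(h)\le C\mu_*(\epsilon)\mu_*(h)\le C(\epsilon/h)\mu_*(h)^2 .$$
If $t>t_+$, then (1) gives $V\le C(t_0/t)\mu_*(h)^2\le C\sqrt{\epsilon/h}\,\mu_*(h)^2$. With (7), this proves (5).

*Step 5: the size of the mean.* A nonzero coefficient of $\mu_*$ has the form $\sum_kb_k$ with $b_k\ge0$. The matching coefficient of $\mu$ is
$$\sum_kb_k\frac{W_k}{\widehat W_k}\ge\frac{(\sum_kb_k)^2}{\sum_kb_k\widehat W_k/W_k}.$$
By Lemma 3 and Markov's inequality, $\mu\ge c\mu_*$ coefficientwise with probability at least $1-\beta$. Lemma 4 completes the proof for Eg.1.

In Eg.2 we use repetitions, as in [10]. Average $\frac D2\mathbf 1\{e_a=e_b\}(y_a-y_b)^2$ over all pairs $a\ne b$ of observations. Each term has mean $\sigma^2$ and second moment at most $CD$. Terms sharing one index have covariance at most $C$, and terms sharing none are independent. The variance of the average is thus at most $C(D/N^2+1/N)\le C\varepsilon_0^2$. Chebyshev's inequality finishes the proof. ∎

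Theorem 1 needs no incoherence and no condition on the singular values. For a $d\times d\times d$ tensor of tubal rank one, the error is $O(d^{7/4}/N)$, compared with $d^2/N$ for residuals. The variance can therefore be estimated to polynomial accuracy from far fewer samples than the tensor has degrees of freedom. A related phenomenon in linear regression appears in [16].

#### 3.2.2. Lower Bounds

We construct a path of priors that moves variance from the noise into the signal. The Jacobian of the power sums $P_\nu(x)=\sum_{a=1}^rx_a^\nu$, $1\le\nu\le r$, is nonsingular at $(1,\dots,r)$. By the inverse function theorem and a rescaling, there is a smooth path $x(\tau)\in(0,\infty)^r$, $0\le\tau\le1$, along which
$$\dot P_1=1,\qquad\dot P_2=\dots=\dot P_r=0. \tag{9}$$

Fix $0<\delta<1/2$ and $\varrho\in(0,1]$. Take independent variables $u_i,v_j$, uniform on the unit circle, and an independent $B\sim\text{Bernoulli}(\varrho)$. Define
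$$\mathcal Z_k(i,j,l)=2B\sqrt{\frac{\delta}{\varrho d_3}}\;\operatorname{Re}(u_iv_j\omega^{kl}).$$
This tensor has rank at most one at frequencies $\pm k$ and vanishes at the other frequencies. With mutually independent copies $\mathcal Z_{k,a}$, take
$$\mathcal L_\tau=\sum_{k=1}^K\sum_{a=1}^r\sqrt{x_a(\tau)}\,\mathcal Z_{k,a},\qquad\xi\sim\mathcal N(0,\,1-\tau\delta).$$
The tubal rank of $\mathcal L_\tau$ is at most $r$. Hoeffding's inequality gives
$$\mathbb P(\|\mathcal L_\tau\|_\infty>1)\le2D\exp(-c/\delta). \tag{10}$$
Constants may now depend on $\varrho$ and on an integer $J$, both of which will be chosen as functions of $r$.

Fix the sampled positions. Let $N_{ij}$ count the observations in tube $(i,j)$. Let $R$ count the ordered pairs of distinct observations of the same entry, and put
$$\gamma=\frac{\delta}{d_3}\Big(\sum_{ij}N_{ij}^2\Big)^{1/2}.$$
Let $Z_k$ be the vector of sampled entries of $\mathcal Z_k$. Its law is symmetric, so we can define homogeneous polynomials of degree $2\nu$ by
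$$\mathbb E\exp\langle Z_k,z\rangle=\sum_{\nu\ge0}A_{\nu,k}(z),\qquad\log\mathbb E\exp\langle Z_k,z\rangle=\sum_{\nu\ge1}Q_{\nu,k}(z),$$
the second series being formal. For $\Phi(z)=\sum_a\langle\Phi_a,z^{\otimes a}\rangle$ with symmetric coefficient arrays, let $\|\Phi\|_H^2=\sum_a2^aa!\|\Phi_a\|^2$.

The next lemma uses a truncated cumulant expansion, in the spirit of [17]. It does not need the slices to remain independent after subsampling.

**Lemma 5.** *If $J\ge r$ and $\gamma\le c$, the total variation distance between the laws of the observations at $\tau=0$ and $\tau=1$ is at most*
$$C\Big(\gamma+\delta\sqrt R+\sum_{\nu=r+1}^J\Big\|\sum_kQ_{\nu,k}\Big\|_H+d_3\gamma^{J+1}\Big).$$

*Proof.* Let $Z_k'$ be an independent copy of $Z_k$. Given the two Bernoulli variables, $\langle Z_k,Z_k'\rangle$ is a sum of two terms of the form $\operatorname{Re}(a^\top Ub)$. In each term, $a,b$ have independent uniform unimodular coordinates and $\|U\|\le C\gamma$. This follows from $2\operatorname{Re}z\operatorname{Re}z'=\operatorname{Re}(z\bar z')+\operatorname{Re}(zz')$. Two applications of Khintchine's inequality give $\|\langle Z_k,Z_k'\rangle\|_q\le Cq\gamma$. Hence
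$$\|A_{\nu,k}\|_H^2=\frac{4^\nu}{(2\nu)!}\mathbb E\langle Z_k,Z_k'\rangle^{2\nu}\le(C\gamma)^{2\nu}.$$

Homogeneous polynomials of degrees $a,b$ satisfy $\|\Phi\Psi\|_H\le2^{(a+b)/2}\|\Phi\|_H\|\Psi\|_H$, because symmetrization is a contraction. Thus $\|Q_{\nu,k}\|_H\le C\gamma^\nu$ for $\nu\le J$. Define $\Phi_{x,k}$ by
$$\frac{\partial}{\partial x}\sum_\nu x^\nu A_{\nu,k}=\Big(\sum_\nu x^\nu A_{\nu,k}\Big)\sum_{\nu=1}^J\nu x^{\nu-1}Q_{\nu,k}+\Phi_{x,k}. \tag{11}$$
Its components of degree at most $2J$ vanish, by the definition of the $Q_{\nu,k}$. For $x\le C$, its component of degree $2\nu>2J$ has norm at most $(C\gamma)^\nu$. So $\|\Phi_{x,k}\|_H\le C\gamma^{J+1}$ when $\gamma\le c$.

For a measurable function $f$ with $|f|\le1$, let $g(z)=\mathbb Ef(z+\Gamma/\sqrt2)$, where $\Gamma$ is standard Gaussian. Parseval's identity for Hermite polynomials gives $\sum_a\|\nabla^ag(z)\|^2/(2^aa!)\le1$. Hence $g$ equals its everywhere convergent Taylor series, and
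$$|\Phi(\nabla)g(z)|\le\|\Phi\|_H\quad\text{for all }z. \tag{12}$$

Write $\mathbb E_\tau f(y)=\mathbb Eg(X_\tau)$, where $X_\tau$ is the sampled signal plus Gaussian noise of variance $1/2-\tau\delta$. Differentiate in $\tau$ and apply (11) to each of the $rK$ independent signal terms, conditionally on the rest. By (12),
$$\Big|\frac{d}{d\tau}\mathbb E_\tau f(y)\Big|\le\Big\|\sum_{\nu=1}^J\dot P_\nu\sum_kQ_{\nu,k}-\frac\delta2\|z\|^2\Big\|_H+Cd_3\gamma^{J+1}.$$
The terms with $2\le\nu\le r$ vanish by (9). The quadratic part is $\frac\delta2z^\top(\Sigma-I)z$, where $\delta\Sigma=\sum_k\operatorname{Cov}(Z_k)$. The entries of $\Sigma$ vanish across different tubes. Within a tube they differ by at most $2/d_3$ from the indicator that the two positions coincide, because at most two frequencies are omitted. Thus $\delta\|\Sigma-I\|\le\delta\sqrt R+2\gamma$. Integrating over $\tau$ proves the lemma. ∎

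**Lemma 6.** *Suppose $N\ge d_1d_2$ and put $\psi=\delta pm$. In either design, $\mathbb E\gamma^2\le2\psi^2$. If $\varrho=1$ and $2\le\nu\le J$, then*
$$\mathbb E\Big\|\sum_kQ_{\nu,k}\Big\|_H^2\le C\big(d_3\psi^{2\nu}+\psi^\nu\big).$$

*Proof.* Let $n=pd_3\ge1$. The first claim follows from $\mathbb EN_{ij}^2\le n^2+n$.

Let $\mathrm{cum}_k(\mathbf e)$ be the joint cumulant of $\mathcal Z_k$ at the entries $\mathbf e=(e_1,\dots,e_{2\nu})$. Its absolute value is at most $C(\delta/d_3)^\nu$. In either design, if $\mathbf e$ has $b$ distinct entries, the expected product of its $2\nu$ sampling multiplicities is at most $Cp^b$. The expectation in the lemma is therefore at most
$$C\sum_\pi p^{|\pi|}\sum_{\mathbf e\text{ constant on the blocks of }\pi}\Big|\sum_k\mathrm{cum}_k(\mathbf e)\Big|^2, \tag{13}$$
where $\pi$ runs over the partitions of $\{1,\dots,2\nu\}$. Different blocks may take equal values here.

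Suppose $\mathbf e$ meets at least two tubes, and some row $i$ occurs in exactly one of them, say $(i,j)$. Then $u_iv_j$ is independent of the variables attached to the other tubes, so the cumulant vanishes. The same holds for columns. Hence a contributing tuple with $b$ blocks either lies in one tube, or uses at most $b/2$ rows and $b/2$ columns. There are at most $Cm^{b\vee2}d_3^b$ such tuples.

If $\pi$ has a singleton block, sum first over the third coordinate $l$ of that entry. By multilinearity, $\mathrm{cum}_k$ is a combination of $\omega^{kl}$ and $\omega^{-kl}$, so different $k$ are orthogonal. The contribution to (13) is at most
$$Cd_3(\delta/d_3)^{2\nu}(nm)^{2\nu}=Cd_3\psi^{2\nu}.$$
Otherwise $b\le\nu$, and the contribution is at most
$$Cd_3^2(\delta/d_3)^{2\nu}(nm)^\nu=Cd_3^2(\psi\delta/d_3)^\nu\le C\psi^\nu.\qquad∎$$

**Theorem 2.** *Let the noise be Gaussian and $d_1d_2\le N\le D$. Then*
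$$\inf_{\hat\sigma^2}\ \sup_{\mathcal L^*,\,\sigma}\ \mathbb P\Big(|\hat\sigma^2-\sigma^2|\ge c\alpha^2\Big(\epsilon\wedge\frac1{\log D}\Big)\Big)\ge\frac13$$
*in each of the following cases.*

(a) *Eg.1, with $\epsilon=\varepsilon_r$.*

(b) *Eg.2, with $\epsilon=\varepsilon_0$.*

(c) *Eg.1 with the tubal rank condition replaced by average rank at most one, and $\epsilon=md_3^{1-\vartheta}/N$. Here $\vartheta>0$ is arbitrary and $c$ depends only on $\vartheta$.*

*Proof.* Take $\delta=\kappa(\epsilon\wedge1/\log D)$ for a small constant $\kappa$.

For (a) and (b), let $\varrho=1$ and $J=2r+1$. Then $\psi\le\kappa d_3^{-1/(2r+2)}$. In Eg.1 we have $R=0$, and in Eg.2 we have $\delta^2\mathbb ER\le\delta^2N^2/D\le\kappa^2$. By Lemma 6 and Markov's inequality, with probability at least $0.95$ over the design, Lemma 5 applies and its bound is at most $C\kappa$.

For (c), choose $r$ with $1/(r+1)\le\vartheta$; the construction does not require $r<d_2$. Let $\varrho=1/(20r)$ and $J=r$. The sum in Lemma 5 is empty and $\psi\le\kappa d_3^{-1/(r+1)}$, so the same conclusion holds. The expected average rank is at most $r\varrho$. The average rank thus exceeds one with probability at most $0.05$.

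For small $\kappa$, in all three cases the joint laws of the design and data at $\tau=0,1$ are within $0.1$ in total variation. By (10), each prior leaves the parameter class with probability at most $0.1$. The two noise variances differ by $\delta$. Any estimator therefore errs by at least $\delta/2$, at some admissible parameter, with probability at least $(1-0.1)/2-0.1>1/3$. ∎

Theorems 1 and 2 match when $N\ge d_1d_2$ and $\varepsilon_r\le1/\log D$. In that range, the absence of repeated entries costs a factor of exact order $d_3^{r/(2r+2)}$, although the known recovery bounds for the two designs agree. Part (c) separates the tubal rank from the average rank, which is the quantity that the tubal nuclear norm relaxes [14]. A bound on the average rank alone gives no polynomial gain in $d_3$.

## 4. APPLICATION TO THE DANTZIG SELECTOR

In Eg.1, take any completion rule whose output has entries in $[-\alpha,\alpha]$. One example is the box-constrained Dantzig selector of [1, Eq. (6)], returning zero if it is infeasible. Split all $D$ positions into two sets by fair coins. On each set, define $\hat{\mathcal L}$ by running the rule on the observations from the other set.

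**Corollary 1.** *With probability at least $1-\beta$, the statistic*
$$\hat R=\frac1N\sum_{e\in\Omega}(y_e-\hat{\mathcal L}_e)^2-\hat\sigma^2$$
*satisfies*
$$\Big|\hat R-\frac{\|\hat{\mathcal L}-\mathcal L^*\|^2}{D}\Big|\le C\alpha^2\varepsilon_r .$$

*Proof.* Condition on the split and on the data in one set. The residual sum over the other set has independent terms. Its mean is $p\sum_e(\sigma^2+(\hat{\mathcal L}_e-L_e)^2)$, summed over that set, and its variance is at most $C\alpha^4N$. Apply Chebyshev's inequality to both sets, then use Theorem 1 and $N^{-1/2}\le\varepsilon_r$. ∎

The ball around $\hat{\mathcal L}$ with squared per-entry radius $\hat R+C\alpha^2\varepsilon_r$ therefore covers $\mathcal L^*$ with probability at least $1-\beta$, uniformly over the class. On the same event, its squared radius exceeds the actual error by at most $2C\alpha^2\varepsilon_r$.

As $d_3\to\infty$, this excess is $o(d_1d_3/N)$, which is below even the rank-one recovery rate. This remains true if $r\to\infty$ sufficiently slowly. The ball thus adapts to the true tubal rank whenever the completion rule does. For matrices with unknown variance, adaptation to bounded rank fails as soon as the rank bound tends to infinity [10, Corollary 5.2].

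## 5. CONCLUSION

For fixed tubal rank $r$, the noise variance can be estimated at rate $\sqrt{d_1d_2}\,d_3^{1-1/(2r+2)}/N$ without repeated entries, and at rate $\sqrt{d_1d_2d_3}/N$ with them. The upper bounds hold at every sampling rate. Their optimality is proved when there is at least one sample per tube on average and the rate is at most $1/\log D$. The optimal rate under sparser sampling and the sharp dependence of the constants on $r$ remain open.

## References

[1] A. Wang, X. Song, X. Wu, Z. Lai, and Z. Jin, "Generalized Dantzig selector for low-tubal-rank tensor recovery," in *ICASSP*, 2019.

[2] M. E. Kilmer, K. Braman, N. Hao, and R. C. Hoover, "Third-order tensors as operators on matrices: A theoretical and computational framework with applications in imaging," *SIAM J. Matrix Anal. Appl.*, vol. 34, 2013.

[3] Z. Zhang and S. Aeron, "Exact tensor completion using t-SVD," *IEEE Trans. Signal Process.*, vol. 65, 2017.

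[4] A. Wang, D. Wei, B. Wang, and Z. Jin, "Noisy low-tubal-rank tensor completion through iterative singular tube thresholding," *IEEE Access*, vol. 6, 2018.

[5] O. Klopp, "Noisy low-rank matrix completion with general sampling distribution," *Bernoulli*, vol. 20, 2014.

[6] Y. Yang and C. Ma, "Optimal tuning-free convex relaxation for noisy matrix completion," arXiv:2207.05802, 2022.

[7] M. Gavish and D. L. Donoho, "The optimal hard threshold for singular values is $4/\sqrt3$," *IEEE Trans. Inf. Theory*, vol. 60, 2014.

[8] M. Azadkia, "Adaptive estimation of noise variance and matrix estimation via USVT algorithm," arXiv:1801.10015, 2018.

[9] J. Shang, J. Li, and Y. Chen, "Uncertainty quantification for noisy low-tubal-rank tensor completion," arXiv:2604.10353, 2026.

[10] A. Carpentier, O. Klopp, M. Löffler, and R. Nickl, "Adaptive confidence sets for matrix completion," *Bernoulli*, vol. 24, 2018; arXiv:1608.04861.

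[11] J. Neyman and E. L. Scott, "Consistent estimates based on partially consistent observations," *Econometrica*, vol. 16, 1948.

[12] B. G. Lindsay, "Moment matrices: Applications in mixtures," *Ann. Statist.*, vol. 17, 1989.

[13] Y. Wu and P. Yang, "Optimal estimation of Gaussian mixtures via denoised method of moments," *Ann. Statist.*, vol. 48, 2020.

[14] C. Lu, J. Feng, Y. Chen, W. Liu, Z. Lin, and S. Yan, "Tensor robust principal component analysis with a new tensor nuclear norm," *IEEE TPAMI*, vol. 42, 2020.

[15] E. Rio, "Moment inequalities for sums of dependent random variables under projective conditions," *J. Theoret. Probab.*, vol. 22, 2009.

[16] W. Kong and G. Valiant, "Estimating learnability in the sublinear data regime," in *NeurIPS*, 2018.

[17] A. D. Barbour, "Asymptotic expansions based on smooth functions in the central limit theorem," *Probab. Theory Related Fields*, vol. 72, 1986.
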